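\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\du}{\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\D}{\mathcal{D}}

\title{Exact Minimax Regret for Online Learning of Quantum States with Matrix Logarithmic Loss, with Applications to Confidence Sequences for Matrix Means}
\author{Claude}
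\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of $d$-dimensional quantum states when the loss is defined through the matrix logarithm.
We prove that, for every dimension and every horizon, the minimax regret is exactly that of classical prediction over $d$ letters, and we give an explicit minimax strategy.
This proves a conjecture of \citet{KKW}.
The equality holds in a larger game that contains online portfolio selection.
Hence, noncommutativity alone does not force the extra factor of $d$ that \citet{LT} showed to be unavoidable for the loss defined by the Born rule.
Two further results follow.
First, we obtain the sharp exponential moment bound for the quantum relative entropy between an empirical average of random density matrices and their mean.
Second, we construct a closed-form confidence sequence for that mean whose worst-case size is of optimal order.
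\end{abstract}

\section{Introduction}

A quantum state of dimension $d$ is described by a \emph{density matrix}, that is, a $d\times d$ positive semidefinite matrix of trace one.
Let $\D_d$ be the set of these matrices.
A state $X\in\D_d$ assigns weights to the eigenvalues of a positive definite matrix $\rho$.
The resulting arithmetic mean is $\tr(X\rho)$, which is a Born probability when $X$ is a rank-one projector and $\rho\in\D_d$.
The geometric mean is
\begin{equation}\label{eq_mean}
\Delta(X,\rho)\coloneqq\exp\tr(X\log\rho)\le\tr(X\rho).
\end{equation}
For singular $\rho$, we define it as the limit of $\Delta(X,\rho+\varepsilon I)$ as $\varepsilon\downarrow0$.
The quantity $-\tr(X\log\rho)$ is the ideal expected length of $X$ under a quantum code designed for $\rho$ \citep{SW}.

Consider the following game of \emph{online learning of quantum states with matrix logarithmic loss}, with the players named as in \citet{LT}.
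In round $t=1,\ldots,T$:
\begin{itemize}
\item Physicist chooses $\rho_t\in\D_d$;
\item Nature replies with finitely many states $X_{t,i}\in\D_d$ and weights $a_{t,i}\ge0$, not all zero;
\item Physicist pays $f_t(\rho_t)$, where $f_t(\rho)\coloneqq-\log\sum_i a_{t,i}\,\Delta(X_{t,i},\rho)$.
\end{itemize}
The regret is
\[
\regret_T\coloneqq\sum_{t=1}^Tf_t(\rho_t)-\inf_{\rho\in\D_d}\sum_{t=1}^Tf_t(\rho).
\]
The \emph{minimax regret} is the smallest worst-case regret that a strategy of Physicist can guarantee.

This game is related to three that have been studied before.
First, suppose that every $X_{t,i}$ is the projector onto the $i$-th standard basis vector.
By \eqref{eq_mean}, only diagonal $\rho$ matter, and we obtain online portfolio selection \citep{Cover}.
\citet{OC} proved that its minimax regret is $\log C_{d,T}$, where
\[
C_{d,T}\coloneqq\sum_{k_1+\cdots+k_d=T}\binom{T}{k_1,\ldots,k_d}\prod_{i=1}^d\left(\frac{k_i}{T}\right)^{k_i}.
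\]
This is also the minimax regret of predicting a sequence over $d$ letters \citep{Shtarkov}.
Each summand is at most one, so $C_{d,T}\le\binom{T+d-1}{d-1}$.
For fixed $d$, we have $\log C_{d,T}=\frac{d-1}{2}\log T+O(1)$ \citep{XB}.

Second, replacing the geometric mean by the arithmetic mean gives the loss $-\log\tr(A_t\rho)$ with $A_t=\sum_ia_{t,i}X_{t,i}$.
We call this the \emph{Born-rule game}.
Exponential Weights has regret $O(d^2\log T)$ in it \citep{ZAK}.
\citet{LT} showed that a bound of $O(d^\gamma\log T)$ is impossible for $\gamma<2$, and a lower bound of order $d^2\log T$ for large $T$ has since been reported by \citet{Senge}.

Third, suppose that Nature plays one state $X_t$ with weight one in each round, so that $f_t(\rho)=-\tr(X_t\log\rho)$.
This \emph{single-state game} was introduced by \citet{KKW}.
They proved that the matrix versions of several classical predictors, including the Krichevsky--Trofimov (KT) predictor, have the same worst-case regret as the originals.
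This determines the leading term of the minimax regret and leaves a gap of $\frac{d-1}{2}\log2+o(1)$ as $T\to\infty$.
They conjectured that the classical and matrix minimax regrets coincide.
To our knowledge, the conjecture has remained open.
Table~\ref{table_games} collects these results.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Game & Earlier bounds on the minimax regret & This paper\\
\hline
Online portfolio selection & exactly $\log C_{d,T}$ & \\
\hline
Born-rule game & of order $d^2\log T$ for large $T$ & \\
\hline
Matrix logarithmic loss, single state & between $\log C_{d,T}$ and the KT regret & exactly $\log C_{d,T}$\\
\hline
Matrix logarithmic loss, general & between $\log C_{d,T}$ and $O(d^2\log T)$ & exactly $\log C_{d,T}$\\
\hline
\end{tabular}
\caption{Online portfolio selection and related quantum games. The bound $O(d^2\log T)$ in the last row is the generic one for exp-concave losses \citep{HAK}; it applies by Lemma~\ref{lem_super}.}
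\label{table_games}
\end{table}

A density matrix has $d^2-1$ real parameters, of which only $d-1$ describe its eigenvalues.
We therefore ask:
\begin{quote}
Under the matrix logarithmic loss, does an optimal learner pay anything for not knowing the eigenvectors?
\end{quote}
It does not.

\begin{theorem}\label{thm_main}
For all $d\ge2$ and $T\ge1$, the minimax regret of online learning of quantum states with matrix logarithmic loss equals $\log C_{d,T}$.
The same holds for the single-state game, and for both games over real matrices.
\end{theorem}

Our strategy applies the classical value function to the eigenvalues of the cumulative data matrix.
This function is not a sum over the eigenvalues, so trace inequalities do not apply to it directly.
We instead characterize the spectral functions for which the worst rank-one update is a commuting one (Theorem~\ref{thm_rank_one}).
The criterion involves only two eigenvalues at a time, and we verify it using a P\'olya urn.

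The result has two applications.
Let $\hat\mu_t$ be the average of $t$ random density matrices with conditional mean $\mu^\natural$, and let $D$ be the quantum relative entropy.
\begin{enumerate}
\item We prove that $\E\exp\bigl(tD(\hat\mu_t\Vert\mu^\natural)\bigr)\le C_{d,t}$, and that this bound is attained for every positive definite $\mu^\natural$.
Thus the classical method-of-types tail bound holds unchanged for noncommuting data.
\item We construct a confidence sequence of relative entropy balls with radius
\[
O\left(\frac{d+\log\log t+\log(1/\alpha)}{t}\right).
\]
\citet{LT} left convergence rates and optimality open for their confidence sequence for matrix means.
Ours has the optimal worst-case rate.
At a fixed confidence level, its sets shrink after $O(d)$ observations, whereas their explicit sets can need $d^2$.
It also gives time-uniform error bars for quantum state tomography.
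\end{enumerate}

\paragraph{Notation}
Logarithms are natural unless a base is shown, and $0^0=1$.
The standard basis vectors are $e_1,\ldots,e_d$, the conjugate transpose of $M$ is $M^*$, and its trace norm is $\|M\|_1$.
If $\Phi$ is a symmetric function on $[0,\infty)^d$ and $S$ is positive semidefinite, then $\Phi(S)$ is the value of $\Phi$ at the eigenvalues of $S$.

\section{Preliminaries on Matrix Inequalities and the Gamma Function}

The quantum relative entropy of $\sigma,\mu\in\D_d$ is $D(\sigma\Vert\mu)\coloneqq\tr\bigl(\sigma(\log\sigma-\log\mu)\bigr)$.
It is infinite unless the range of $\sigma$ lies in that of $\mu$.
It is convex in $\mu$ and satisfies Pinsker's inequality, $D(\sigma\Vert\mu)\ge\frac12\|\sigma-\mu\|_1^2$.
We will use two classical theorems.

\begin{theorem}[\citet{Davis}]\label{thm_davis}
If $\Phi$ is symmetric and convex on $[0,\infty)^d$, then $S\mapsto\Phi(S)$ is convex on the positive semidefinite matrices.
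\end{theorem}

\begin{theorem}[\citet{Lieb}]\label{thm_lieb}
For Hermitian $K$, the function $A\mapsto\tr\exp(K+\log A)$ is concave on the positive definite matrices.
\end{theorem}

The next three lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem_super}
Let $X\in\D_d$, let $P$ and $Q$ be positive definite, and let $c>0$.
Then $\Delta(X,cP)=c\,\Delta(X,P)$ and $\Delta(X,P+Q)\ge\Delta(X,P)+\Delta(X,Q)$.
\end{lemma}

\begin{proof}
The first claim follows from $\tr X=1$.
Put $p=\Delta(X,P)$ and $q=\Delta(X,Q)$.
The matrix $(P+Q)/(p+q)$ is a convex combination of $P/p$ and $Q/q$.
The function $\tr(X\log(\cdot))$ vanishes at these two points, and it is concave because the logarithm is operator concave.
Hence $\Delta(X,(P+Q)/(p+q))\ge1$.
\end{proof}

\begin{lemma}\label{lem_evalue}
Let $\xi$ be a random density matrix with positive definite mean $\mu$.
For every positive definite $\rho\in\D_d$,
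\[
\E\exp\tr\bigl(\xi(\log\rho-\log\mu)\bigr)\le1.
\]
\end{lemma}

\begin{proof}
Let $K=\log\rho-\log\mu$ and $A=(1-\varepsilon)\xi+\varepsilon\mu$, where $0<\varepsilon<1$.
With $Z=\tr\exp(K+\log A)$, we have
\[
0\le D\bigl(A\Vert\exp(K+\log A)/Z\bigr)=\log Z-\tr(AK).
\]
Since $\E A=\mu$, Theorem~\ref{thm_lieb} and Jensen's inequality give $\E\,\eu^{\tr(AK)}\le\E Z\le\tr\exp(K+\log\mu)=1$.
Let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{lem_u}
For $s\ge0$, define $u(s)\coloneqq\sqrt{2\pi}\,s^s\eu^{-s}/\Gamma(s+\frac12)$.
There is a finite positive measure $\omega$ on $(0,\infty)$ such that
\[
\log u(s)=\int\eu^{-sz}\,\omega(\du z).
\]
In particular, $u$ is decreasing and log-convex, and $1\le u\le u(0)=\sqrt2$.
Also, $u(1)=2\sqrt2/\eu$.
\end{lemma}

\begin{proof}
Gauss's integral for $\Gamma'/\Gamma$ and Frullani's integral for the logarithm give, for $s>0$,
\[
-(\log u)'(s)=\frac{\Gamma'}{\Gamma}\left(s+\frac12\right)-\log s
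=\int_0^\infty\left(\frac1z-\frac1{2\sinh(z/2)}\right)\eu^{-sz}\,\du z.
\]
The expression in parentheses is positive, and it is integrable after division by $z$.
By Stirling's formula, $u(s)\to1$ as $s\to\infty$.
Integrating from $s$ to infinity proves the representation.
\end{proof}

Finally, Euler's product for the gamma function gives, for $h>0$ and $0\le y<h^2$,
\begin{equation}\label{eq_euler}
\log\Gamma(h+\sqrt y)+\log\Gamma(h-\sqrt y)=2\log\Gamma(h)-\sum_{j\ge0}\log\left(1-\frac{y}{(h+j)^2}\right).
\end{equation}
The right-hand side is a sum of convex functions of $y$.

\section{Minimax Regret for Online Learning of Quantum States and a Minimax Strategy}

We first determine when a rank-one update of a spectral function is dominated by commuting updates.

\begin{definition}[Gap convexity]
Let $c\ge0$.
A continuous symmetric function $\Phi\colon[0,\infty)^d\to\mathbb R$ is \emph{gap-convex above $c$} if, for all $s>0$ and $\nu\in[0,\infty)^{d-2}$, the function
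\[
y\mapsto\Phi(s+\sqrt y,\,s-\sqrt y,\,\nu)
\]
is convex on the interval $\{y\in[0,s^2]:s+\sqrt y\ge c\}$.
\end{definition}

For $d=2$, this is a convexity condition of the kind that \citet{OP} use to lift coin-betting potentials to Hilbert spaces.
Related inequalities for potentials of the form $\tr\varphi(S)$ appear in \citet{KKW} and \citet{GLWZ}.
The proof below uses the fact that a characteristic polynomial is affine in a rank-one update, which is also central to \citet{MSS}.

\begin{theorem}\label{thm_rank_one}
Let $\Phi$ be gap-convex above $c>0$.
Let $S=\sum_i\lambda_iv_iv_i^*$, where $\lambda\in[0,\infty)^d$ and $(v_i)$ is an orthonormal basis.
Then, for every unit vector $x$,
\begin{equation}\label{eq_rank_one}
\Phi(S+cxx^*)\le\sum_{i=1}^d|v_i^*x|^2\,\Phi(\lambda+ce_i).
\end{equation}
Conversely, a continuous symmetric function that satisfies \eqref{eq_rank_one} for all $S$, $x$, and $c>0$ is gap-convex above $0$.
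\end{theorem}

\begin{proof}
By continuity, we may assume that the $\lambda_i$ are distinct.
Put $p_i=|v_i^*x|^2$.
The matrix determinant lemma gives
\begin{equation}\label{eq_charpoly}
\det(zI-S-cxx^*)=\prod_i(z-\lambda_i)-c\sum_ip_i\prod_{j\ne i}(z-\lambda_j).
\end{equation}
Thus the left-hand side of \eqref{eq_rank_one} minus the right-hand side is a continuous function $\psi(p)$ on the probability simplex.
It vanishes at the vertices.
Among the maximizers of $\psi$, choose $p$ with the largest Euclidean norm.
It suffices to show that $p$ is a vertex.

Suppose that the support $J$ of $p$ has size $n\ge2$.
The polynomial \eqref{eq_charpoly} equals $q_p(z)\prod_{i\notin J}(z-\lambda_i)$, where
\[
q_p(z)\coloneqq\left(1-c\sum_{i\in J}\frac{p_i}{z-\lambda_i}\right)\prod_{i\in J}(z-\lambda_i).
\]
The first factor has one zero between each two consecutive points of $\{\lambda_i:i\in J\}$ and one zero to the right of them all.
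Hence $q_p$ has $n$ distinct positive roots.
Let $a>b$ be the two largest.
Since $\lambda_i>0$ for some $i\in J$, we have $1=c\sum_{i\in J}p_i/(a-\lambda_i)>c/a$, so $a>c$.

Write $a=s+\sqrt y$ and $b=s-\sqrt y$, so that $0<y<s^2$ and
\[
q_p(z)=\bigl((z-s)^2-y\bigr)r(z)
\]
for a monic polynomial $r$ of degree $n-2$.
By Lagrange interpolation, there is a nonzero real vector $h$ supported on $J$ such that
\[
r(z)=c\sum_{i\in J}h_i\prod_{j\in J\setminus\{i\}}(z-\lambda_j).
\]
Comparing the coefficients of $z^{n-1}$ gives $\sum_ih_i=0$.
For small $|\eta|$, the point $p+\eta h$ therefore lies in the simplex, and
\[
q_{p+\eta h}(z)=q_p(z)-\eta r(z)=\bigl((z-s)^2-(y+\eta)\bigr)r(z).
\]
Along this segment, only the two eigenvalues $s\pm\sqrt{y+\eta}$ move.
By gap convexity, $\eta\mapsto\psi(p+\eta h)$ is convex near zero.
It is maximal at zero, so it is constant near zero.
But one of $p\pm\eta h$ has a larger norm than $p$, which contradicts the choice of $p$.

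For the converse, fix $0\le y_0<y_1\le s^2$ and $\theta\in[0,1]$.
Take $\lambda=(s+\sqrt{y_0},s-\sqrt{y_1},\nu)$, $c=\sqrt{y_1}-\sqrt{y_0}$, and $p=(\theta,1-\theta,0,\ldots,0)$.
By \eqref{eq_charpoly}, the two updated eigenvalues are $s\pm\sqrt{\theta y_1+(1-\theta)y_0}$.
Then \eqref{eq_rank_one} is the required convexity inequality.
\end{proof}

Every density matrix is a convex combination of rank-one projectors.
Theorems~\ref{thm_davis} and~\ref{thm_rank_one} therefore give the following.

\begin{corollary}\label{cor_mixed}
If $\Phi$ is convex and gap-convex above $1$, then, with $S$ as in Theorem~\ref{thm_rank_one},
\[
\Phi(S+X)\le\sum_{i=1}^d(v_i^*Xv_i)\,\Phi(\lambda+e_i),\quad\text{for all }X\in\D_d.
\]
\end{corollary}

We now turn to the classical value function.
For an integer $m\ge0$ and $\lambda\in[0,\infty)^d$, define
\[
F_m(\lambda)\coloneqq\sum_{k_1+\cdots+k_d=m}\binom{m}{k_1,\ldots,k_d}\prod_{i=1}^d(\lambda_i+k_i)^{\lambda_i+k_i}.
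\]
We use the same symbol for any number of variables.
The definition gives
\begin{equation}\label{eq_recursion}
F_{m+1}(\lambda)=\sum_{i=1}^dF_m(\lambda+e_i),\qquad F_T(0)=T^TC_{d,T},\qquad\log F_0(S)=\tr(S\log S).
\end{equation}
The main estimate concerns two variables.
Its proof is in Appendix~\ref{app_two}.

\begin{lemma}\label{lem_two}
For every $m\ge0$, the function $(a,b)\mapsto\log F_m(a,b)$ is gap-convex above $1$.
\end{lemma}

For $S=\sum_i\lambda_iv_iv_i^*$, define the positive definite matrix
\[
R_m(S)\coloneqq\sum_{i=1}^dF_m(\lambda+e_i)\,v_iv_i^*.
\]
It does not depend on the choice of eigenbasis, since $F_m$ is symmetric.
By \eqref{eq_recursion}, its trace is $F_{m+1}(S)$.

\begin{proposition}\label{prop_key}
For every $m\ge0$, every positive semidefinite $S$, and every $X\in\D_d$,
\[
F_m(S+X)\le\Delta\bigl(X,R_m(S)\bigr).
\]
\end{proposition}

\begin{proof}
Sums of log-convex functions are log-convex.
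Since $s\log s$ is convex, it follows that $\log F_m$ is convex.
For $d\ge3$, grouping the terms of $F_m$ according to $j=k_1+k_2$ gives
\[
F_m(a,b,\nu)=\sum_{j=0}^m\binom mjF_j(a,b)\,F_{m-j}(\nu).
\]
Lemma~\ref{lem_two} and the same closure property show that $\log F_m$ is gap-convex above $1$ in every dimension.
Apply Corollary~\ref{cor_mixed} with $\Phi=\log F_m$.
Its right-hand side is $\tr(X\log R_m(S))$.
\end{proof}

To handle several states per round, we sum over paths as \citet{OC} do in the classical case.
For a path $\iota=(i_1,\ldots,i_t)$ of length $|\iota|=t$, let $a_\iota\coloneqq\prod_{\tau\le t}a_{\tau,i_\tau}$ and $S_\iota\coloneqq\sum_{\tau\le t}X_{\tau,i_\tau}$.
The empty path has $a_\iota=1$ and $S_\iota=0$.
Define
\begin{equation}\label{eq_strategy}
Z_t\coloneqq\sum_{|\iota|=t}a_\iota F_{T-t}(S_\iota),\qquad
\rho_t\coloneqq\frac1{Z_{t-1}}\sum_{|\iota|=t-1}a_\iota R_{T-t}(S_\iota).
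\end{equation}
Each $\rho_t$ is a positive definite density matrix that depends only on earlier rounds.
It is real if the data are real.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let Physicist play \eqref{eq_strategy}.
By Lemma~\ref{lem_super} and Proposition~\ref{prop_key},
\begin{align*}
Z_{t-1}\,\eu^{-f_t(\rho_t)}
&\ge\sum_{|\iota|=t-1}\sum_ia_\iota a_{t,i}\,\Delta\bigl(X_{t,i},R_{T-t}(S_\iota)\bigr)\\
&\ge\sum_{|\iota|=t-1}\sum_ia_\iota a_{t,i}\,F_{T-t}(S_\iota+X_{t,i})=Z_t.
\end{align*}
Hence $\exp\bigl(-\sum_tf_t(\rho_t)\bigr)\ge Z_T/Z_0=Z_T/(T^TC_{d,T})$.
For any $\rho\in\D_d$, the inequality $D(S_\iota/T\Vert\rho)\ge0$ gives
\[
\exp\Bigl(-\sum_tf_t(\rho)\Bigr)=\sum_{|\iota|=T}a_\iota\,\eu^{\tr(S_\iota\log\rho)}
\le\sum_{|\iota|=T}a_\iota\frac{F_0(S_\iota)}{T^T}=\frac{Z_T}{T^T}.
\]
Thus $\regret_T\le\log C_{d,T}$.

The lower bound is the argument of \citet{Shtarkov}.
Fix any strategy of Physicist, and let Nature play the single state $e_{i_t}e_{i_t}^*$ in round $t$.
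By \eqref{eq_mean}, $\exp\bigl(-\sum_tf_t(\rho_t)\bigr)\le\prod_t(\rho_t)_{i_ti_t}$, and these products sum to one over the $d^T$ sequences.
On a sequence with letter counts $k$, the comparator $\operatorname{diag}(k/T)$ attains $\prod_i(k_i/T)^{k_i}$, and these values sum to $C_{d,T}$.
Some sequence therefore has regret at least $\log C_{d,T}$.
Nature has used one real state per round, so all versions of the theorem follow.
\end{proof}

\begin{remark}
In the single-state game, there is only one path, and $\rho_t$ is proportional to $R_{T-t}(X_1+\cdots+X_{t-1})$.
The number $F_m(\lambda)/m!$ is the coefficient of $z^m$ in $\prod_i\sum_{k\le m}(\lambda_i+k)^{\lambda_i+k}z^k/k!$.
Each round thus needs one eigendecomposition and $\operatorname{poly}(d,T)$ further operations.
In the general game, \eqref{eq_strategy} has exponentially many terms, and we make no claim of efficiency.
\end{remark}

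\begin{remark}
The strategy can also be used in the Born-rule game, by giving it a spectral decomposition of each $A_t$.
By \eqref{eq_mean}, its regret there against any positive definite $\rho\in\D_d$ is at most
\[
\log C_{d,T}+\sum_{t=1}^T\log\frac{\sum_ia_{t,i}\tr(X_{t,i}\rho)}{\sum_ia_{t,i}\,\Delta(X_{t,i},\rho)}.
\]
So its excess over the classical regret is bounded by the comparator's gap between arithmetic and geometric means.
\end{remark}

\section{Confidence Sequence for Matrix Means in Quantum Relative Entropy}

Let $(\xi_t)_{t\ge1}$ be random density matrices with $\E[\xi_t\mid\xi_1,\ldots,\xi_{t-1}]=\mu^\natural$.
Put $S_t\coloneqq\xi_1+\cdots+\xi_t$ and $\hat\mu_t\coloneqq S_t/t$.
For $0<\alpha<1$, a \emph{$(1-\alpha)$-confidence sequence} is a sequence of sets $\mathcal C_t$, each computed from $\xi_1,\ldots,\xi_t$, that all contain $\mu^\natural$ with probability at least $1-\alpha$.

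Confidence sequences have been derived from portfolio regret bounds for scalars \citep{OJ}, vectors \citep{RW}, and matrices \citep{LT}.
For multinomial data, relative entropy tail bounds with a cost linear in $d$ are known \citep{Agrawal}.
Matrix Chernoff bounds \citep{AW,Tropp} control the relative error of $\hat\mu_t$, but they deteriorate with the smallest eigenvalue of $\mu^\natural$.
The bounds below have no such dependence.

In the proofs, we may assume that $\mu^\natural$ is positive definite.
Indeed, every $\xi_t$ is almost surely supported on the range of $\mu^\natural$, the bounds are nondecreasing in $d$, and the case $d=1$ is trivial.
If each $\rho_t\in\D_d$ is positive definite and depends only on $\xi_1,\ldots,\xi_{t-1}$, then Lemma~\ref{lem_evalue} shows that
\begin{equation}\label{eq_wealth}
W_t\coloneqq\exp\sum_{\tau=1}^t\tr\bigl(\xi_\tau(\log\rho_\tau-\log\mu^\natural)\bigr)
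\end{equation}
is a nonnegative supermartingale with $W_0=1$.

\begin{theorem}\label{thm_types}
For every $T\ge1$,
\[
\E\exp\bigl(TD(\hat\mu_T\Vert\mu^\natural)\bigr)\le C_{d,T}.
\]
In particular, $\Prob\bigl(D(\hat\mu_T\Vert\mu^\natural)\ge\varepsilon\bigr)\le C_{d,T}\,\eu^{-T\varepsilon}$.
The moment bound is attained for every positive definite $\mu^\natural$.
\end{theorem}

\begin{proof}
Use the strategy \eqref{eq_strategy} in the single-state game with $X_t=\xi_t$.
Its regret bound against the comparator $\hat\mu_T$ gives $TD(\hat\mu_T\Vert\mu^\natural)\le\log W_T+\log C_{d,T}$.
Since $\E W_T\le1$, the moment bound follows, and Markov's inequality gives the tail bound.

For equality, write $\mu^\natural=\sum_ip_iv_iv_i^*$ in an eigenbasis, and let the $\xi_t$ be independent and equal to $v_iv_i^*$ with probability $p_i$.
The expectation is then $\sum_k\binom{T}{k_1,\ldots,k_d}\prod_ip_i^{k_i}\bigl(k_i/(Tp_i)\bigr)^{k_i}=C_{d,T}$.
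\end{proof}

The resulting bound on $TD(\hat\mu_T\Vert\mu^\natural)$ is of order $d\log T$.
To remove the logarithm and cover all times, we start the learner near $\mu^\natural$.
This is a matrix counterpart of the mixture and stitching methods presented by \citet{Howard}.
We need one more lemma.
Its proof, in Appendix~\ref{app_mixing}, uses a comparison technique of \citet{GR}.

\begin{lemma}\label{lem_mixing}
Let $\sigma,\mu\in\D_d$ with $\mu$ positive definite, and let $0<\theta<1$.
Then
\[
D\bigl((1-\theta)\mu+\theta\sigma\,\Vert\,\mu\bigr)\ge\bigl(\theta+(1-\theta)\log(1-\theta)\bigr)\,D(\sigma\Vert\mu).
\]
\end{lemma}

\begin{theorem}\label{thm_uniform}
Fix a real number $n>0$.
With probability at least $1-\alpha$, for all $t\ge1$,
\[
\left(t-n\log\left(1+\frac tn\right)\right)D(\hat\mu_t\Vert\mu^\natural)\le\frac{d-1}{2}\log\left(1+\frac tn\right)+\log\frac{\sqrt2}{\alpha}.
\]
\end{theorem}

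\begin{proof}
Let $\Phi(\lambda)=\sum_i\log\Gamma(\lambda_i+\frac12)$.
This function is convex, and it is gap-convex above $0$ by \eqref{eq_euler}.
Corollary~\ref{cor_mixed} gives
\[
\Phi(S+X)-\Phi(S)\le\tr\bigl(X\log(S+I/2)\bigr),
\]
which is the inequality behind the KT bound of \citet{KKW}.
Put $B_t=n\mu^\natural+S_t$, and use $\rho_t=(B_{t-1}+I/2)/(n+t-1+d/2)$ in \eqref{eq_wealth}.
Telescoping yields
\begin{equation}\label{eq_telescope}
\log W_t\ge\Phi(B_t)-\Phi(B_0)-\tr(S_t\log\mu^\natural)-\sum_{\tau=1}^t\log\left(n+\tau-1+\frac d2\right).
\end{equation}

Let $H=(n+t)\log(n+t)-n\log n-t$.
By the definition of $u$,
\[
\Phi(B)=\tr(B\log B)-\tr B+\frac d2\log(2\pi)-\tr\log u(B).
\]
Since $B_t-B_0$ is positive semidefinite and $u$ is decreasing, $\tr\log u(B_t)\le\tr\log u(B_0)$.
Also, $\tr(B_0\log B_0)=n\log n+\tr(B_0\log\mu^\natural)$.
Therefore,
\begin{align*}
\Phi(B_t)-\Phi(B_0)-\tr(S_t\log\mu^\natural)
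&\ge(n+t)\,D\left(\frac{B_t}{n+t}\,\middle\Vert\,\mu^\natural\right)+H\\
&\ge\left(t-n\log\left(1+\frac tn\right)\right)D(\hat\mu_t\Vert\mu^\natural)+H,
\end{align*}
where the last step is Lemma~\ref{lem_mixing} with $\theta=t/(n+t)$.

By concavity of the logarithm, the last sum in \eqref{eq_telescope} is at most
\[
\log\frac{\Gamma(n+t+\frac12)}{\Gamma(n+\frac12)}+\frac{d-1}{2}\sum_{\tau=1}^t\frac1{n+\tau-\frac12}.
\]
The first term equals $H+\log\bigl(u(n)/u(n+t)\bigr)\le H+\log\sqrt2$.
By convexity of $1/z$, the remaining sum is at most $\int_n^{n+t}\du z/z=\log(1+t/n)$.
Finally, Ville's inequality \citep{Ville} states that a nonnegative supermartingale starting at one reaches $1/\alpha$ with probability at most $\alpha$.
Combining it with \eqref{eq_telescope} and the two estimates proves the theorem.
\end{proof}

\begin{corollary}\label{cor_cs}
Let $\ell_t\coloneqq d+2\log\log_2(4t)+\log(1/\alpha)$.
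The convex sets
\[
\mathcal C_t\coloneqq\left\{\mu\in\D_d:D(\hat\mu_t\Vert\mu)\le\frac{2\ell_t}{t}\right\}
\]
form a $(1-\alpha)$-confidence sequence for $\mu^\natural$.
The trace-norm diameter of $\mathcal C_t$ is at most $4\sqrt{\ell_t/t}$.
\end{corollary}

\begin{proof}
For each $j\ge0$, apply Theorem~\ref{thm_uniform} with $n=2^j/3$ and error probability $\alpha/((j+1)(j+2))$.
These probabilities sum to $\alpha$.
If $2^j\le t<2^{j+1}$, then $3\le t/n<6$, so
\[
t-n\log(1+t/n)\ge t\left(1-\tfrac13\log4\right)\ge t/2,\qquad\tfrac12\log(1+t/n)\le\tfrac12\log7<1.
\]
Moreover, $(j+1)(j+2)\le(\log_2(4t))^2$ and $\log\sqrt2<1$.
This proves coverage.
The diameter bound follows from Pinsker's inequality.
\end{proof}

\begin{remark}[Optimality]
Each term of $\ell_t$ is needed, up to a constant factor, already for independent diagonal observations.
For small $\varepsilon$ and $\alpha$, estimating a distribution on $d$ letters to $1$-norm error $\varepsilon$ with probability $1-\alpha$ takes $\Omega((d+\log(1/\alpha))/\varepsilon^2)$ samples; see, e.g., \citet{Canonne}.
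The law of the iterated logarithm forces the term $\log\log t$ in any time-uniform bound on $tD(\hat\mu_t\Vert\mu^\natural)$.
\end{remark}

\begin{remark}[Comparison with the Born-rule construction]
The explicit confidence set of \citet{LT} contains a positive definite $\mu$ when
\[
\max_{\rho\in\D_d}\sum_{\tau=1}^t\log\tr\bigl(\mu^{-1/2}\xi_\tau\mu^{-1/2}\rho\bigr)<\log\binom{t+d^2-1}{t}+\log\frac1\alpha.
\]
Suppose that the observations are standard basis projectors.
Let $\mu=(\hat\mu_t+\sigma)/2$, where $\sigma\in\D_d$ is any positive definite diagonal matrix.
The left-hand side is $tD(\hat\mu_t\Vert\mu)\le t\log2$.
For $t\le d^2-1$, the binomial coefficient is at least $\binom{2t}{t}\ge2^t$.
Hence their set has trace-norm diameter at least $1$ for all $t<d^2$.
This is a worst-case comparison; on other data, their set may be the smaller one.
\end{remark}

For quantum state tomography, let $x_1,\ldots,x_M$ be a complex projective $2$-design.
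That is, they are unit vectors such that the average of $(x_jx_j^*)^{\otimes2}$ equals $(I+\mathrm{SWAP})/(d(d+1))$.
Measuring a state $\rho^\natural$ with the operators $(d/M)x_jx_j^*$ gives outcome $j$ with probability $(d/M)x_j^*\rho^\natural x_j$.

\begin{corollary}
Measure independent copies of $\rho^\natural$ in this way, and set $\xi_t=x_jx_j^*$ when the $t$-th outcome is $j$.
The sets $\{\rho\in\D_d:(I+\rho)/(d+1)\in\mathcal C_t\}$ form a $(1-\alpha)$-confidence sequence for $\rho^\natural$.
Their trace-norm diameters are at most $4(d+1)\sqrt{\ell_t/t}$.
\end{corollary}

\begin{proof}
The design identity gives $\E\xi_t=(I+\rho^\natural)/(d+1)$.
Apply Corollary~\ref{cor_cs}.
\end{proof}

Whenever $\ell_t=O(d)$, the diameter is $O(\sqrt{d^3/t})$.
This is the known optimal rate for a point estimate at a fixed sample size under nonadaptive single-copy measurements \citep{Haah}.
A different confidence sequence for tomography is given by \citet{CBS}.

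\section{Concluding Remarks}

We have determined the minimax regret under the matrix logarithmic loss for every dimension and horizon, and it is the classical one.
The proof rests on a two-eigenvalue criterion, which also yields sharp concentration in quantum relative entropy and a confidence sequence of optimal worst-case order.

Some questions remain.
First, the strategy \eqref{eq_strategy} is efficient only in the single-state game, and a polynomial-time strategy with $O(d\log T)$ regret in the general game would be of interest.
Second, the power means $(\tr(X\rho^s))^{1/s}$, $0<s\le1$, connect our game to the Born-rule game, whose exact value we do not determine.
We do not know how the minimax regret depends on $s$.
Third, one may hope to replace $d$ in Corollary~\ref{cor_cs} by an effective dimension of $\mu^\natural$.

\section*{AI Disclosure}
The proofs and the text of this paper were produced by an AI model.
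No step relies on computer calculation.

\appendix

\section{Proof of Lemma \ref{lem_two}}\label{app_two}

We factor $F_m(a,b)$ into two gamma functions and a correction $G$.
The gamma functions are log-convex in the squared gap, with a quantitative margin.
The correction has nonnegative Taylor coefficients and varies little, so it cannot use up this margin.
The following lemma makes the last point precise.

\begin{lemma}\label{lem_series}
Let $G(x)=\sum_{n\ge0}c_nx^n$ on $[0,1]$, with $c_n\ge0$ and $c_0>0$.
If $G(1)\le(1+\kappa)G(0)$ for some $0<\kappa\le1$, then
\[
(\log G)''(x)\ge-\frac1{(1/\kappa+x)^2},\quad\text{for all }0<x<1.
\]
\end{lemma}

\begin{proof}
We may assume that $G$ is not constant.
Let $N$ be a random integer with $\Prob(N=n)=c_nx^n/G(x)$.
Put $q=\Prob(N\ge1)$ and $\beta=\E[N\mid N\ge1]\ge1$.
Since $G(x)-c_0\le x(G(1)-c_0)\le\kappa c_0x$, we have
\[
q\le\frac{\kappa x}{1+\kappa x}\le\frac12.
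\]
Jensen's inequality, applied conditionally on $N\ge1$, gives
\begin{align*}
x^2(\log G)''(x)&=\E[N(N-1)]-(\E N)^2\ge q\beta(\beta-1)-q^2\beta^2\\
&=-q^2+q(\beta-1)\bigl(\beta-q(\beta+1)\bigr)\ge-q^2.
\end{align*}
Divide by $x^2$ and use the bound on $q$.
\end{proof}

Fix $m$ and the sum $L=a+b$, and write $\delta=a-b$ and $x=\delta^2/L^2$.
We must show that $\log F_m(a,b)$ is convex in $x$ on the set where $\delta\ge0$ and $a\ge1$.
This set has at most one point if $L\le1$, so let $L>1$.

\paragraph{Step 1: Factorization.}
Let $(A_j,B_j)$ be the P\'olya urn that starts at $(a,b)$ and evolves as follows.
With probability $(A_j+\frac12)/(A_j+B_j+1)$, the first coordinate increases by one; otherwise, the second does.
Define $G_m(a,b)\coloneqq\E[u(A_m)u(B_m)]$.
Conditioning on the first move gives
\begin{equation}\label{eq_urn}
G_{m+1}(a,b)=\frac{a+\frac12}{L+1}\,G_m(a+1,b)+\frac{b+\frac12}{L+1}\,G_m(a,b+1).
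\end{equation}
For all $a,b\ge0$, we have
\begin{equation}\label{eq_factor}
F_m(a,b)=\frac{\eu^{L+m}\,\Gamma(L+m+1)}{2\pi\,\Gamma(L+1)}\;\Gamma\left(a+\tfrac12\right)\Gamma\left(b+\tfrac12\right)G_m(a,b).
\end{equation}
For $m=0$, this is the definition of $u$.
The induction step follows from \eqref{eq_recursion}, \eqref{eq_urn}, and $\Gamma(z+1)=z\Gamma(z)$.
The first factor in \eqref{eq_factor} does not depend on $x$.

\paragraph{Step 2: Nonnegative coefficients.}
Let $g_{m,L}(\delta)\coloneqq G_m\bigl(\frac{L+\delta}2,\frac{L-\delta}2\bigr)$.
We claim that, for every $L$, this function is a power series in $\delta^2$ with nonnegative coefficients on $|\delta|\le L$.
For $m=0$, Lemma~\ref{lem_u} gives
\[
g_{0,L}(\delta)=\exp\left(2\int\eu^{-Lz/2}\cosh(\delta z/2)\,\omega(\du z)\right),
\]
and the claim follows by expanding $\cosh$ and $\exp$.
With $g=g_{m,L+1}$, the recursion \eqref{eq_urn} reads
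\[
g_{m+1,L}(\delta)=\frac{g(\delta+1)+g(\delta-1)}2+\frac{\delta}{L+1}\cdot\frac{g(\delta+1)-g(\delta-1)}2.
\]
This operation maps each monomial $\delta^{2n}$ to a polynomial in $\delta^2$ with nonnegative coefficients.
The claim follows by induction, with the rearrangements justified by nonnegativity.
Thus $G(x)\coloneqq g_{m,L}(L\sqrt x)$ is a power series with nonnegative coefficients on $[0,1]$.

\paragraph{Step 3: Small variation.}
Let $h=(L+m)/2$, so that $A_m+B_m=2h$.
Since $u$ is log-convex and decreasing,
\[
u(h)^2\le u(A_m)u(B_m)\le u(h)\,u(\min\{A_m,B_m\}).
\]
Use the lower bound for $G(0)$ and the upper bound for $G(1)$.
With the urn started at $(L,0)$, we obtain
\[
\frac{G(1)}{G(0)}\le\frac{\E\,u(\min\{A_m,B_m\})}{u(h)}\le\sqrt2.
\]
This can be improved when $1<L<2$.
\begin{itemize}
\item If $m=0$, then $h<1$, and the ratio is at most $\sqrt2/u(1)=\eu/2<1.36$.
\item If $m\ge1$, the first move increases the second coordinate with probability $1/(2L+2)\ge1/6$.
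On this event, $\min\{A_m,B_m\}\ge1$.
The ratio is therefore at most $\frac56\sqrt2+\frac16\cdot\frac{2\sqrt2}{\eu}<1.36$.
\end{itemize}
Since $1.36<25/18$, Lemma~\ref{lem_series} applies with
\[
\kappa=\begin{cases}\sqrt2-1,&L\ge2,\\ 7/18,&1<L<2.\end{cases}
\]

\paragraph{Step 4: Comparison of second derivatives.}
Apply \eqref{eq_euler} with center $(L+1)/2$ and $y=L^2x/4$.
Keeping only the term $j=0$ gives
\[
\frac{\du^2}{\du x^2}\log\Bigl(\Gamma\left(a+\tfrac12\right)\Gamma\left(b+\tfrac12\right)\Bigr)\ge\frac1{\bigl((1+1/L)^2-x\bigr)^2}.
\]
By \eqref{eq_factor} and Lemma~\ref{lem_series}, the second derivative of $\log F_m(a,b)$ at $x\in(0,1)$ is nonnegative whenever
\[
(1+1/L)^2-2x\le1/\kappa.
\]
If $L\ge2$, the left-hand side is at most $9/4<\sqrt2+1=1/\kappa$.
If $1<L<2$, the condition $a\ge1$ gives $x\ge(2/L-1)^2$, so the left-hand side is at most
\[
-\frac7{L^2}+\frac{10}L-1=\frac{18}7-7\left(\frac1L-\frac57\right)^2\le\frac{18}7=\frac1\kappa.
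\]
Thus $\log F_m(a,b)$ is convex in the interior of the required interval, and continuity extends this to the endpoints. \qed

\section{Proof of Lemma \ref{lem_mixing}}\label{app_mixing}

Let $Y=\sigma-\mu$ and $\varphi(s)=D(\mu+sY\Vert\mu)$ for $s\in[0,1]$.
This function is continuous, and $\varphi(0)=\varphi'(0)=0$.
For positive definite $A$, define
\[
Q(A)\coloneqq\int_0^\infty\tr\bigl(Y(A+zI)^{-1}Y(A+zI)^{-1}\bigr)\,\du z.
\]
The integral formula for the derivative of the matrix logarithm gives $\varphi''(s)=Q(\mu+sY)$ for $s<1$.

A change of variables shows that $Q(cA)=Q(A)/c$ for $c>0$.
Moreover, $Q$ is nonincreasing in the positive semidefinite order.
Indeed, inversion reverses this order, and $\tr(YPYP')$ is nondecreasing in each of the positive semidefinite matrices $P$ and $P'$.
Consequently,
\[
w(s)\coloneqq(1-s)\varphi''(s)=Q\left(\mu+\frac s{1-s}\,\sigma\right)
\]
is nonincreasing on $[0,1)$.

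Taylor's formula, together with continuity at $s=1$, gives
\[
\varphi(\theta)=\int_0^1\frac{\max\{\theta-s,0\}}{1-s}\,w(s)\,\du s,\qquad\varphi(1)=\int_0^1w(s)\,\du s.
\]
Both factors in the first integrand are nonincreasing.
By Chebyshev's integral inequality,
\[
\varphi(\theta)\ge\varphi(1)\int_0^\theta\frac{\theta-s}{1-s}\,\du s=\bigl(\theta+(1-\theta)\log(1-\theta)\bigr)\,\varphi(1),
\]
which is the claim. \qed

\end{document}
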